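# Necessary and Sufficient Conditions for Globally Stable Minimax Theorems on Symmetric and Pinched Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimax equality is globally stable if it survives the addition of every continuous convex function of the minimizing variable. In linear spaces, Gwinner, Jeyakumar and Lee characterized this property by the closedness of a union of conjugate epigraphs. We ask whether their criterion remains valid in curved spaces, where conjugates are formed with Busemann functions and the sandwich theorem fails. We prove that it does on all finite products of symmetric Hadamard manifolds, Hadamard manifolds of pinched negative curvature and a locally convex space. In particular, on these manifolds the finite-dimensional family of Busemann perturbations decides stability under all continuous geodesically convex perturbations. We also prove a version without attainment, and show that both results fail on the universal cover of a certain closed surface of nonpositive curvature. Characterizations of strong Lagrangian duality and of Farkas' lemma follow.

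**Key words:** *stable minimax theorems, closedness condition, Busemann functions, symmetric spaces, geodesically convex optimization*

**Mathematics Subject Classification:** *49K35, 53C35, 90C25, 90C46*

## 1 Introduction

Let $h$ be a bi-function on $X\times B$, lower semicontinuous (lsc) and convex in $x$ and concave in $y$, such that $\sup_y h(\cdot,y)$ is proper. For a locally convex space $X$, Gwinner, Jeyakumar and Lee [9] proved that

$$\inf_{x\in X}\sup_{y\in B}\,[f(x)+h(x,y)]=\max_{y\in B}\inf_{x\in X}\,[f(x)+h(x,y)]\tag{1.1}$$

holds for all continuous convex $f$ if and only if the set

$$\mathcal E=\bigcup_{y\in B}\operatorname{epi}\,h(\cdot,y)^*\tag{1.2}$$

is weak\* closed. Levine and Pomerol [16] had obtained the same condition for linear $f$, so linear perturbations decide the matter for all convex ones. For stable duality without attainment, see [12].

The notion of [9], unlike that of [16], makes no reference to linear functions. It therefore has a meaning on a Hadamard manifold, for instance on the positive definite matrices. The minimax theorems of [15, 18] cover such spaces, but under compactness or coercivity assumptions. The set (1.2) also has a meaning there, by way of the conjugate that Hirai [11] and Bento, Cruz Neto and Melo [1] define with Busemann functions. This suggests a question which does not seem to have been raised: *does the closedness of $\mathcal E$ still characterize global stability?*

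The linear argument does not carry over. The Busemann conjugate need not be convex [11], and a convex function need not be a supremum of shifted Busemann functions [2, 6]. In the hyperbolic plane, the distance to a half-plane has no nonconstant Busemann minorant at all. So one cannot replace $f$ in (1.1) by a Busemann function lying below it.

We show that the answer is nevertheless affirmative on $X=E\times M$. Here $E$ is a locally convex space, and $M$ is a finite product of symmetric Hadamard manifolds and Hadamard manifolds of pinched negative curvature (Theorem 3.3). The theorem of [9] is the case in which $M$ is a point. Theorem 3.4 is the counterpart without attainment. We do not determine all Hadamard manifolds on which these theorems hold, but Example 3.5 shows that some restriction is necessary, even for universal covers of closed surfaces.

Our substitute for the sandwich theorem moves the problem to a smaller manifold at infinity, repeatedly, until its infimum is attained. A Busemann function is matched with the perturbation to first order at the minimizer, and is then lifted back to $X$. Iterated passage to infinity goes back to Karpelevich [14], see also [5]. The asymptotic study of convex functions on symmetric spaces was developed in [11, 13].

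## 2 Preliminaries

We refer to [4, 7] for the geometry used below. Let $M$ be a Hadamard manifold, possibly a point, with base point $o$. Rays are nonconstant geodesics defined on $[0,\infty)$. The *Busemann function* of $v\in T_oM$ is

$$b_v(p)=\lim_{t\to\infty}\frac{d(p,\exp_o tv)^2-t^2|v|^2}{2t}.$$

It is convex, $C^1$ and $|v|$-Lipschitz, and $b_v(p)$ is continuous in $v$. For each $p$, the map $v\mapsto\nabla b_v(p)$ is onto $T_pM$. In $\mathbb R^n$ we have $b_v=-\langle v,\cdot\rangle$, and on a product $b_{(v_1,v_2)}=b_{v_1}+b_{v_2}$. A change of base point alters this family only by additive constants. When $v$ is fixed we write

$$\phi_tp=\exp_p(-t\nabla b_v(p))$$

for the flow along the geodesics asymptotic to $\exp_o tv$.

Let $E$ be a Hausdorff locally convex space and let $X=E\times M$. Segments in $X$ are formed coordinatewise, and a function is convex if its epigraph is. We denote by $\Gamma(X)$ the set of proper lsc convex functions. Put $X^*=E^*\times T_oM$, with the product of the weak\* and Euclidean topologies. For $\sigma=(u,v)\in X^*$ and $k\in\Gamma(X)$, define

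$$\ell_\sigma(e,p)=b_v(p)-\langle u,e\rangle,\qquad k^*(\sigma)=-\inf_X(\ell_\sigma+k).$$

Then $k^*$ is lsc. It is the Fenchel conjugate if $M$ is a point, and the conjugate of [11] if $E=\{0\}$.

We use four standard facts on $M$.

**(C1)** A convex function $M\to[-\infty,+\infty)$ that is finite at one point is finite everywhere and locally Lipschitz.

**(C2)** A function $k\in\Gamma(M)$ is either *coercive*, meaning that its sublevel sets are compact, or bounded above on some ray.

**(C3)** Let $|v|=1$ and $k\in\Gamma(M)$. If $k(\phi_tp_0)\le st+o(t)$ for one point $p_0$, then $t\mapsto k(\phi_tp)-st$ is nonincreasing for every $p$. (Use convexity on $[p,\phi_Tp_0]$ and let $T\to\infty$.)

**(C4)** Write $\zeta\in\partial k(p)$ if $k(\exp_pw)\ge k(p)+\langle\zeta,w\rangle$ for all $w\in T_pM$. If $\psi$ is $C^1$ and $p$ minimizes $\psi+k$ locally, then $-\nabla\psi(p)\in\partial k(p)$. If $\zeta\in\partial\psi(p)$ and $-\zeta\in\partial k(p)$, then $p$ minimizes $\psi+k$.

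The first two lemmas hold for every Hadamard manifold.

**Lemma 2.1.** *Let $\psi:M\to\mathbb R$ be convex, let $H\in\Gamma(M)$, and suppose that $\psi+H$ attains its infimum. Then there is a Busemann function $b$, with $\inf(b+H)$ finite, such that for all $k\in\Gamma(M)$ with $k\le H$,*

$$\inf(b+k)=\inf(b+H)\ \Longrightarrow\ \inf(\psi+k)=\inf(\psi+H).$$

*Proof.* Let $p$ be a minimizer. The sum rule (cf. [17]) gives $\zeta\in\partial\psi(p)$ with $-\zeta\in\partial H(p)$. To verify it, let $(q_n,r_n)$ minimize

$$\psi(q)+H(r)+\tfrac n2d(q,r)^2+\tfrac12d(r,p)^2$$

over $q,r$ in the closed unit ball about $p$. Comparison with $(p,p)$ shows that $q_n,r_n\to p$. For large $n$, (C4) gives

$$n\exp_{q_n}^{-1}r_n\in\partial\psi(q_n),\qquad n\exp_{r_n}^{-1}q_n+\exp_{r_n}^{-1}p\in\partial H(r_n).$$

The first vectors are bounded by (C1). Along a subsequence they tend to some $\zeta$, and the second ones tend to $-\zeta$. The subgradient inequalities pass to the limit by lower semicontinuity.

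Choose $b$ with $\nabla b(p)=\zeta$. Then $p$ minimizes $b+H$. If $k\le H$ and $\inf(b+k)=b(p)+H(p)$, then $k(p)=H(p)$ and $p$ minimizes $b+k$. Hence $-\zeta\in\partial k(p)$, and $p$ minimizes $\psi+k$. □

Following Fan [8], call a nonempty family $\mathcal K\subset\Gamma(X)$ *concavelike* if for all $k_1,k_2\in\mathcal K$ and $0<\lambda<1$ some $k\in\mathcal K$ satisfies $k\ge\lambda k_1+(1-\lambda)k_2$. We need a variant of his minimax theorem.

**Lemma 2.2.** *Let $\mathcal K$ be concavelike, let $\Phi=\sup\mathcal K$, and let $Q\subset E$ be a polytope. Suppose that the restriction of $\Phi$ to $Q\times M$ is proper and has compact sublevel sets. If $c<\inf_{Q\times M}\Phi$, then there are $k\in\mathcal K$ and an open convex set $U\supset Q$ such that $k\ge c$ on $U\times M$.*

*Proof.* Each $k\in\Gamma(X)$ is the supremum of its continuous real-valued convex minorants. Indeed, let $d_\rho((e,p),(e',p'))=\rho(e-e')+d(p,p')$, where $\rho$ is a continuous seminorm. Convexity and lower semicontinuity at a point $x_1\in\operatorname{dom}k$ give $k\ge-C(1+d_\rho(\cdot,x_1))$ for some $C$ and $\rho$. Thus the convex functions $\inf_{x'}[k(x')+n\,d_\rho(\cdot,x')]$ are finite and continuous for large $n$ and $\rho$, and they increase to $k$.

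Take $x_0=(e_0,p_0)\in Q\times M$ with $\Phi(x_0)<\infty$. Choose a closed ball $D$ about $p_0$ such that $\Phi>\Phi(x_0)$ on $Q\times\partial D$. By compactness there are continuous convex functions $j_i\le k_i\in\mathcal K$, $1\le i\le n$, whose maximum $j$ satisfies

$$j>c\ \text{ on }U\times D,\qquad j>\Phi(x_0)\ \text{ on }U\times\partial D$$

for some open convex $U\supset Q$. Since $j(x_0)\le\Phi(x_0)$, convexity along segments from $x_0$ gives $j>c$ on all of $U\times M$.

The convex set $\{(j_i(x)-c)_i:x\in U\times M\}+\mathbb R^n_+$ therefore misses $-\mathbb R^n_+$. Separation yields a convex combination with $\sum\lambda_ij_i\ge c$ on $U\times M$. Take $k\in\mathcal K$ with $k\ge\sum_{\lambda_i>0}\lambda_ik_i$. □

Call $M$ *admissible* if it is a finite Riemannian product of Hadamard manifolds, each of which is symmetric or has sectional curvature between two negative constants. A point is admissible. The next lemma collects the classical geometry that we need.

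**Lemma 2.3.** *Let $M$ be admissible and $v\in T_oM$. There are a complete totally geodesic submanifold $P\ni o$ with $v\in T_oP$, a $C^1$ retraction $\Pi:M\to P$ and a number $\kappa>0$ such that:*

*(a) $d(\phi_tp,\phi_t\Pi p)=O(e^{-\kappa t})$ for every $p\in M$;*

*(b) if $v\ne0$, then $P=\mathbb R\times Z$, where $Z$ is admissible and $v$ is tangent to the first factor;*

*(c) $b_{v+w}=b_v+b_w\circ\Pi$ for all sufficiently small $w\in T_oP$;*

*(d) $\Pi$ is unbounded on every ray of $M$.*

*Proof.* These properties pass to products, after a rotation of the Euclidean factors in (b). If $v=0$ or $M$ is Euclidean, take $P=M$. Two cases remain.

Suppose that the curvature is pinched negative. Let $P$ be the line $\exp_o(\mathbb Rv)$, and let $\Pi p$ be the point of $P$ at which $b_v$ equals $b_v(p)$. Then (a) is the exponential contraction of horospheres [10], and (b) and (c) are immediate. Along each ray $b_v$ tends to $+\infty$ or to $-\infty$, which gives (d).

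Suppose that $M=G/K$ is symmetric of noncompact type, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $T_oM=\mathfrak p$. Let $\mathfrak p_v$ be the centralizer of $v$ in $\mathfrak p$. Then $P=\exp(\mathfrak p_v)o$ is the union of the lines parallel to $\exp(\mathbb Rv)o$, and it satisfies (b) with $Z$ symmetric. Let $N_v$ be the group whose Lie algebra is the sum of the positive eigenspaces of $\operatorname{ad}v$. The horospherical decomposition [3, Section I.1] states that $(n,q)\mapsto nq$ is a diffeomorphism $N_v\times P\to M$. Put $\Pi(nq)=q$.

For $n\in N_v$, the elements $\exp(-tv)\,n\exp(tv)$ tend to the identity at an exponential rate independent of $n$. This proves (a), and shows that $b_v$ is $N_v$-invariant. If $w\in\mathfrak p_v$ is small, then $N_v\subset N_{v+w}$, because $\operatorname{ad}v$ and $\operatorname{ad}w$ are commuting symmetric operators. Thus

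$$b_{v+w}=b_{v+w}\circ\Pi.\tag{2.1}$$

On $P=\mathbb R\times Z$ we have $b_{v+w}=b_v+b_w$, and (c) follows.

For (d), take a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and an open Weyl chamber $\mathfrak c\subset\mathfrak a$ with $v\in\bar{\mathfrak c}$. The group $N=N_{v'}$ is the same for all $v'\in\mathfrak c$. By the Bruhat decomposition, any ray $\gamma$ is asymptotic to $t\mapsto n\exp(tz)o$ for some $n\in N$ and $0\ne z\in\mathfrak a$. Hence $b_{v'}(\gamma(t))=-t\langle v',z\rangle+O(1)$ for $v'\in\mathfrak c$. If $\Pi\circ\gamma$ were bounded, (2.1) would give $\langle v',z\rangle=0$ for all $v'\in\mathfrak c$ near $v$. This forces $z=0$, a contradiction. □

The flow acts on $P$ by translations. So (a) gives

$$\Pi\phi_t=\phi_t\Pi,\qquad d(\Pi p,\Pi p')=\lim_{t\to\infty}d(\phi_tp,\phi_tp')\le d(p,p').\tag{2.2}$$

Our perturbations need not be uniformly continuous, so (a) alone does not imply that they have equal limits along $\phi_tp$ and $\phi_t\Pi p$. The next lemma supplies this.

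**Lemma 2.4.** *Let $M$ be admissible, $|v|=1$ and $s\in\mathbb R$. Let $\psi:M\to\mathbb R$ be convex, and suppose that $\psi(\phi_tp)+st$ is nonincreasing in $t$ for each $p$, with limit $F(p)\in[-\infty,\infty)$. Then $F=F\circ\Pi$.*

*Proof.* By symmetry it suffices to prove $F(p)\le F(p')$ whenever $d(\phi_tp,\phi_tp')=O(e^{-\kappa t})$ and $F(p)>-\infty$. The curvature of $M$ is at least $-c^2$ for some $c>0$. Fix $\theta\in(0,1)$ with $c\theta<\kappa$.

For large $T$, put $t=\theta T$ and $m=\phi_tp$. Prolong the segment from $\phi_Tp'$ to $m$ by the length $t$, and call its new endpoint $z_T$. The angle at $m$ between $z_T$ and $p$ equals the angle between $\phi_Tp'$ and $\phi_Tp$. It is $O(e^{-\kappa T})$, since $\exp_m^{-1}$ is $1$-Lipschitz. Rauch's comparison theorem gives

$$d(z_T,p)=O(e^{-\kappa T}\sinh ct)\to0.$$

We have $d(z_T,\phi_Tp')=T+O(e^{-\kappa T})$. So $\theta_T=t/d(z_T,\phi_Tp')$ satisfies $\theta_TT-t\to0$, and by convexity

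$$\psi(m)\le(1-\theta_T)\psi(z_T)+\theta_T\psi(\phi_Tp').$$

Adding $st$ and letting $T\to\infty$, we get $F(p)\le(1-\theta)\psi(p)+\theta F(p')$. Apply this to $\phi_rp$ and $\phi_rp'$, with the same $\theta$. Since $F\circ\phi_r=F-sr$, the result is

$$F(p)\le(1-\theta)[\psi(\phi_rp)+sr]+\theta F(p').$$

Letting $r\to\infty$ gives $F(p)\le F(p')$. □

## 3 A Globally Stable Minimax Theorem

In this section, except in the example, we make the following assumption.

**(A)** $X=E\times M$ with $M$ admissible, the functions $h_y=h(\cdot,y)$, $y\in B$, form a concavelike family in $\Gamma(X)$, and $H=\sup_{y\in B}h_y$ is proper.

The family is concavelike whenever $B$ is convex and $h$ is concave in $y$. A closed convex constraint on $x$ is included by giving $h$ the value $+\infty$ outside it. We first compute the closure of the set (1.2), without using biconjugation.

**Lemma 3.1.** *Under (A), $\operatorname{cl}\mathcal E=\operatorname{epi}H^*$.*

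*Proof.* The set $\operatorname{epi}H^*$ is closed and contains $\mathcal E$. Conversely, let $(u,v,r)\in\operatorname{epi}H^*$. Replacing $h$ by $h-\langle u,\cdot\rangle+r$, we may assume that $u=0$ and $r=0$. Thus $b_v+H\ge0$.

Take $P$ and $\Pi$ from Lemma 2.3, and put $q(p)=\sqrt{1+d(\Pi p,o)^2}$. For $w\in T_oP$ we have $b_w(\Pi p)\le|w|\,d(\Pi p,o)$, with equality when $w$ points away from $\Pi p$. Hence Lemma 2.3(c) gives, for small $\varepsilon>0$,

$$\mu_\varepsilon:=b_v+\varepsilon q=\max_{w\in T_oP,\ |w|\le\varepsilon}\Big[b_{v+w}+\sqrt{\varepsilon^2-|w|^2}\Big].\tag{3.1}$$

So $\mu_\varepsilon$ is both $C^1$ and convex. Fix $\varepsilon\le1$ so small that this also holds for $2\varepsilon$.

Let $(e_0,p_0)\in\operatorname{dom}H$ and $e_1,\dots,e_m\in E$. Put

$$Q=e_0+\varepsilon^{-1}\operatorname{co}\{\pm e_0,\dots,\pm e_m\}.$$

This polytope contains $0$ and $e_0$. Since $\mu_\varepsilon+H\ge\varepsilon q\ge\varepsilon$, Lemma 2.3(d) shows that no sublevel set of $\mu_\varepsilon+H$ in $Q\times M$ contains a ray. These sets are therefore compact, by (C2) applied in $\operatorname{span}Q\times M$. Lemma 2.2 gives $y\in B$ and an open convex $U\supset Q$ such that the convex function

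$$W(e)=\inf_{p\in M}[\mu_\varepsilon(p)+h_y(e,p)]$$

is nonnegative on $U$. Moreover, $W(e_0)\le C:=b_v(p_0)+q(p_0)+H(e_0,p_0)$.

Separate $\operatorname{epi}W$ from $U\times(-\infty,0)$. The hyperplane is not vertical, since $e_0\in U\cap\operatorname{dom}W$. We obtain an affine minorant $\langle u',\cdot\rangle+\beta$ of $W$, with $u'\in E^*$, that is nonnegative on $Q$. Evaluation at $0$, $e_0$ and $e_0\pm e_i/\varepsilon$ yields

$$\beta\ge0,\qquad|\langle u',e_i\rangle|\le\varepsilon C\quad(1\le i\le m).\tag{3.2}$$

Let $k$ be the lsc hull of the convex function $p\mapsto\inf_e[h_y(e,p)-\langle u',e\rangle]$. Then $k\ge-\mu_\varepsilon$, so $k\in\Gamma(M)$ and $\mu_{2\varepsilon}+k\ge\varepsilon q$. By (C2) and Lemma 2.3(d), $\mu_{2\varepsilon}+k$ has a minimizer $\bar p$.

Let $w$ attain the maximum in (3.1) for $\mu_{2\varepsilon}(\bar p)$. Then $\nabla b_{v+w}(\bar p)=\nabla\mu_{2\varepsilon}(\bar p)$, and (C4) gives

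$$\inf(b_{v+w}+k)=(b_{v+w}+k)(\bar p)\ge(\mu_{2\varepsilon}+k)(\bar p)-2\varepsilon\ge-2\varepsilon.$$

Hence $(u',v+w,2\varepsilon)\in\mathcal E$, with $|w|\le2\varepsilon$. By (3.2), every neighborhood of $(0,v,0)$ meets $\mathcal E$. □

The second lemma takes the place of the sandwich theorem.

**Lemma 3.2.** *Assume (A). Let $f:X\to\mathbb R$ be continuous and convex, with $\alpha=\inf(f+H)$ finite. Then there are an admissible manifold $Z$, a convex function $\bar f:Z\to\mathbb R$ and a map $k\mapsto\hat k$ from $\{k\in\Gamma(X):k\le H\}$ to $\Gamma(Z)\cup\{-\infty\}$ with the following properties.*

*(R1) The map preserves order. If $k\ge\lambda k_1+(1-\lambda)k_2$, where $0<\lambda<1$ and $\hat k_1,\hat k_2\in\Gamma(Z)$, then $\hat k\ge\lambda\hat k_1+(1-\lambda)\hat k_2$.*

*(R2) $\inf(\bar f+\hat k)\le\inf(f+k)$ for all $k$, with equality for $k=H$.*

*(R3) For each Busemann function $b$ of $Z$ there are $\sigma\in X^*$ and $c\in\mathbb R$ such that $\inf(b+\hat k)=\inf(\ell_\sigma+k)+c$ for all $k$.*

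*(R4) $\bar f+\hat H$ is coercive.*

*Proof.* Call data satisfying (R1)–(R3) a *reduction* of $(X,f,H)$ to $(Z,\bar f,\hat H)$. Reductions can be composed, the constant $-\infty$ being sent to itself. We construct two kinds.

Each comes from a map $\pi:X\to Z$ and a function $a:X\to\mathbb R$. We let $\hat k$ be the lsc hull of

$$k_0(z)=\inf\{k(x)+a(x):\pi x=z\},$$

replaced by the constant $-\infty$ if that hull takes the value $-\infty$. Property (R1) is then automatic, because $\lambda\hat k_1+(1-\lambda)\hat k_2$ is an lsc minorant of $k_0$. For every continuous $\chi:Z\to\mathbb R$ we have

$$\inf_Z(\chi+\hat k)=\inf_X(\chi\circ\pi+a+k).\tag{3.3}$$

*Step 1: removal of $E$.* The convex function $V(e')=\inf_{e,p}[f(e+e',p)+H(e,p)]$ is bounded above near $0$, and $V(0)=\alpha$. It therefore has a subgradient $u\in E^*$ at $0$. This means that

$$[f(e_1,p)-\langle u,e_1\rangle]+[H(e,p)+\langle u,e\rangle]\ge\alpha\qquad(e_1,e\in E,\ p\in M).\tag{3.4}$$

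Take $Z=M$, $\pi(e,p)=p$, $a(e,p)=\langle u,e\rangle$ and $\bar f(p)=\inf_e[f(e,p)-\langle u,e\rangle]$. The functions $k_0$ and $\bar f$ are convex, and $\bar f$ is finite by (3.4) and (C1). Now (R2) follows from (3.3), (3.4) and $\bar f\circ\pi+a\le f$. Property (R3) follows from $b_v\circ\pi+a=\ell_{(-u,v)}$.

*Step 2: lowering the dimension.* Suppose that $X=M$ and that $f+H$ is not coercive. By (C2), $f+H$ is bounded on a ray $\phi_tp_0$, where $\phi$ is the flow of a unit vector $v$. The asymptotic slopes of $H$ and $f$ on this ray lie in $(-\infty,+\infty]$ and add up to zero. Call them $s$ and $-s$. By (C3), the functions $f\circ\phi_t+st$ and $k\circ\phi_t-st$ are nonincreasing in $t$, for every $k\le H$ in $\Gamma(M)$.

Using Lemma 2.3, write $\Pi=(\tau,\pi):M\to\mathbb R\times Z$, with $\tau(o)=0$ and $v$ in the positive direction. Put $a=-s\tau$. By (2.2), $\tau\circ\phi_t=\tau+t$ and $\pi\circ\phi_t=\pi$. So $k+a$ is nonincreasing along the flow.

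We check that $\hat k$ is convex. Let $p,p'\in\operatorname{dom}k$ and $0<\lambda<1$. Let $m_t$ and $(\tau_\lambda,z_\lambda)$ be the points with parameter $\lambda$ on $[\phi_tp,\phi_tp']$ and on $[\Pi p,\Pi p']$. By Lemma 2.3(a) and convexity of the distance, $d(m_t,(\tau_\lambda+t,z_\lambda))\to0$. Hence $\pi m_t\to z_\lambda$ and $\tau(m_t)-t\to\tau_\lambda$, by (2.2). Also

$$(k+a)(m_t)\le(1-\lambda)k(p)+\lambda k(p')+st-s\tau(m_t),$$

and the right side tends to $(1-\lambda)(k+a)(p)+\lambda(k+a)(p')$. Thus the segment between two points of the strict epigraph of $k_0$ lies in the closure of that set. The closure is therefore convex.

Now let $\psi$ be any real-valued convex function for which $\psi\circ\phi_t+st$ is nonincreasing. Define the convex function

$$\bar\psi(z)=\lim_{t\to\infty}[\psi(t,z)+st],$$

where $(t,z)$ denotes a point of $P$. By Lemma 2.4, $(\psi-a)(\phi_tp)$ decreases to $\bar\psi(\pi p)$ for every $p\in M$. So for $p\in\operatorname{dom}k$,

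$$\inf(\psi+k)\le\lim_{t\to\infty}(\psi+k)(\phi_tp)\le\bar\psi(\pi p)+(a+k)(p)\le(\psi+k)(p).\tag{3.5}$$

If $\bar\psi$ is finite, then (3.3) and (3.5) give

$$\inf(\bar\psi+\hat k)=\inf(\psi+k).\tag{3.6}$$

For $\psi=f$ and $k=H$, (3.5) shows that $\bar f(\pi p_0)$ is finite. So $\bar f$ is finite by (C1), and (3.6) proves (R2).

For (R3), let $b_w$ be a Busemann function of $Z$, with $w\in T_{\pi o}Z$, and take $\psi=b_{sv+w}$. On $P$ we have $\psi(t,z)=-st+b_w(z)$. Hence $\psi\circ\phi_t+st$ is nonincreasing by (C3), and $\bar\psi=b_w$. Now (3.6) proves (R3).

Apply Step 1 once, and then Step 2 as long as (R4) fails. Each use of Step 2 lowers the dimension by one, and (R4) holds on a point. So the process ends. □

**Theorem 3.3 (Globally Stable Minimax Theorem).** *Under (A), the following statements are equivalent:*

*(i) $\bigcup_{y\in B}\operatorname{epi}h(\cdot,y)^*$ is closed in $X^*\times\mathbb R$;*

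*(ii) equality (1.1) holds for $f=\ell_\sigma$, for every $\sigma\in X^*$;*

*(iii) equality (1.1) holds for every continuous convex $f:X\to\mathbb R$.*

*Proof.* The left side of (1.1) is $\inf(f+H)<+\infty$, and (1.1) is trivial when this is $-\infty$. So (ii) says that whenever $H^*(\sigma)$ is finite, it equals $h_y^*(\sigma)$ for some $y$. In other words, $\mathcal E=\operatorname{epi}H^*$. By Lemma 3.1 this is equivalent to (i). Clearly (iii) implies (ii).

Assume (ii), and let $\alpha=\inf(f+H)$ be finite. Take $Z$ and $\bar f$ from Lemma 3.2. By (R4), Lemma 2.1 applies to $\bar f$ and $\hat H$, and provides a Busemann function $b$ of $Z$. By (R3) and (ii), there is $y\in B$ with

$$\inf(b+\hat h_y)=\inf(b+\hat H)>-\infty.$$

Thus $\hat h_y\in\Gamma(Z)$ and $\hat h_y\le\hat H$. From (R2) and Lemma 2.1,

$$\inf(f+h_y)\ge\inf(\bar f+\hat h_y)=\inf(\bar f+\hat H)=\alpha.$$

Since $\inf(f+h_{y'})\le\alpha$ for every $y'\in B$, this proves (iii). □

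The proof of Lemma 3.1 gives slightly more. On $T_oM$ consider the Tits cone metric $d^\infty(v,v')=\lim_{t\to\infty}d(\exp_otv,\exp_otv')/t$, whose topology is finer than the Euclidean one. For $w\in T_oP$ we have $d^\infty(v,v+w)=|w|$. Hence $\mathcal E$ has the same closure for both topologies on $T_oM$, and (i) may be read in either.

We turn to the equality without attainment,

$$\inf_{x\in X}\sup_{y\in B}\,[f(x)+h(x,y)]=\sup_{y\in B}\inf_{x\in X}\,[f(x)+h(x,y)].\tag{3.7}$$

**Theorem 3.4.** *Under (A), the following statements are equivalent:*

*(i) $\inf_{y\in B}h(\cdot,y)^*$ is lsc on $X^*$;*

*(ii) equality (3.7) holds for $f=\ell_\sigma$, for every $\sigma\in X^*$;*

*(iii) equality (3.7) holds for every continuous convex $f:X\to\mathbb R$.*

*Proof.* The epigraph of $\inf_yh_y^*$ lies between $\mathcal E$ and $\operatorname{epi}H^*$. By Lemma 3.1, both (i) and (ii) say that $\inf_yh_y^*=H^*$. Clearly (iii) implies (ii).

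Assume (ii), let $\alpha=\inf(f+H)$ be finite, and apply Lemma 3.2. Put $\mathcal K=\{\hat h_y:y\in B\}\cap\Gamma(Z)$. By (R3),

$$\sup_{k\in\mathcal K}\inf(b+k)=\inf(b+\hat H)$$

for every Busemann function $b$ of $Z$. The right side is finite for some $b$, by (R4) and Lemma 2.1. So $\mathcal K$ is nonempty, and it is concavelike by (R1). Its supremum $J\in\Gamma(Z)$ satisfies $J\le\hat H$ and $\inf(b+J)=\inf(b+\hat H)$ for all $b$.

Fix $z\in Z$. Lemma 2.1, with $\psi=\bar f+n\,d(\cdot,z)$, gives

$$(\bar f+J)(z)\ge\inf(\psi+J)=\min\,[\bar f+\hat H+n\,d(\cdot,z)].$$

The right side tends to $(\bar f+\hat H)(z)$ as $n\to\infty$, because $\bar f+\hat H$ is lsc and bounded below. Hence $J=\hat H$. By (R4), Lemma 2.2 applies to the family $\bar f+\mathcal K$, with $E=\{0\}$. It gives $\sup_{k\in\mathcal K}\inf(\bar f+k)=\alpha$, and (3.7) follows from (R2). □

The following example shows that admissibility cannot be dropped from either theorem.

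**Example 3.5.** Let $M$ be a Hadamard manifold containing asymptotic unit speed rays $\gamma_0,\gamma_1$ whose images are at distance $\delta>0$. Let $\rho=d(\cdot,\gamma_0)$, let $b$ be the Busemann function with $b(\gamma_0(t))=-t$, and fix $0<r<\delta$. Define the continuous convex functions

$$G=\max_{0\le s\le1}(\rho-r+2s+s^2b),\qquad g=\max_{0\le s\le1}s\,(\rho-r+2s+s^2b).$$

The first maximum is attained at $s(p)=1/\max\{1,-b(p)\}$. Hence

$$g(p)\ge s(p)\max\{G(p),0\},\tag{3.8}$$

and $C:=\{g\le0\}=\{G\le0\}\subset\{\rho\le r\}$. For large $t$ we have $G(\gamma_0(t))=1/t-r<0$. Take $E=\{0\}$, $B=[0,\infty)$ and $h(p,y)=y\,g(p)$. Then $H$ is the indicator function of $C$.

*Equality (1.1) holds for every convex $f:M\to\mathbb R$ that attains its infimum over $C$.* Let $\bar p$ be a minimizer. Since $G$ satisfies Slater's condition, the usual separation in $\mathbb R^2$ gives $\lambda\ge0$ with $f+\lambda G\ge f(\bar p)$. By (3.8), for large $y$ the point $\bar p$ minimizes $f+yg$ locally, and therefore globally.

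*Equality (3.7) fails for $f=d(\cdot,\gamma_1)$.* On the one hand, $\inf_Cf\ge\delta-r>0$. On the other hand, $\rho$ is bounded and $b\to-\infty$ along $\gamma_1$, so $g(\gamma_1(t))\to0$. Thus $\inf(f+yg)=0$ for every $y\ge0$.

Now take a closed hyperbolic surface. In a collar $dx^2+\cosh^2x\,dt^2$ about a simple closed geodesic, replace $\cosh x$ by a smooth positive convex function that is constant near $0$ and equals $\cosh x$ near the ends of the collar. Let $M$ be the universal cover of the resulting surface. It is a Hadamard manifold containing a flat strip, which supplies $\gamma_0$ and $\gamma_1$.

This $M$ is Gromov hyperbolic, hence a visibility space. So each $b_v$ with $v\ne0$ tends to $-\infty$ or $+\infty$ along $\gamma_0$ [4, Chapters II.9 and III.H]. In the first case $\inf_Cb_v=-\infty$. In the second, $b_v$ attains its infimum over $C$, because $C\subset\{\rho\le r\}$. Thus (1.1) holds for all Busemann functions, and $\mathcal E=\operatorname{epi}H^*$ is closed. In both Theorem 3.3 and Theorem 3.4, statements (i) and (ii) hold and (iii) fails.

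## 4 Applications

We now specialize to cone-convex systems. Let $X=E\times M$ with $M$ admissible. Let $S$ be a closed convex cone in a locally convex space $Y$, with dual cone $S^+$. Let $g:X\to Y$ be continuous and *$S$-convex*, meaning that $\lambda\circ g$ is convex for each $\lambda\in S^+$. Assume that $C=g^{-1}(-S)$ is nonempty.

**Theorem 4.1 (Globally Stable Lagrangian Duality and Farkas' Lemma).** *In this setting, let $\varphi\in\Gamma(X)$ be finite at some point of $C$. The following statements are equivalent:*

*(i) $\bigcup_{\lambda\in S^+}\operatorname{epi}(\varphi+\lambda\circ g)^*$ is closed;*

*(ii) for every continuous convex $f:X\to\mathbb R$,*

$$\inf_C(\varphi+f)=\max_{\lambda\in S^+}\inf_X(\varphi+f+\lambda\circ g);\tag{4.1}$$

*(iii) equality (4.1) holds for $f=\ell_\sigma$, for every $\sigma\in X^*$;*

*(iv) whenever a continuous convex $f$ satisfies $\varphi+f\ge0$ on $C$, there is $\lambda\in S^+$ with $\varphi+f+\lambda\circ g\ge0$ on $X$.*

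*Proof.* Take $B=S^+$ and $h(\cdot,\lambda)=\varphi+\lambda\circ g$. By the bipolar theorem, $H$ equals $\varphi$ on $C$ and $+\infty$ elsewhere. Theorem 3.3 gives the equivalence of (i), (ii) and (iii). Clearly (ii) implies (iv). For the converse, apply (iv) to $f-\inf_C(\varphi+f)$ when this infimum is finite. □

From now on $E=\{0\}$, and *strong duality for $f$* means (4.1) with $\varphi=0$. Let $\mathbb P_n$ be the manifold of real positive definite $n\times n$ matrices with the affine-invariant metric. Write $\Delta_i$ for the leading principal minor of order $i$.

**Corollary 4.2.** *For $M=\mathbb P_n$, strong duality holds for every real-valued geodesically convex objective if and only if it holds for the objectives*

$$A\mapsto\sum_{i=1}^nc_i\log\Delta_i(U^{\mathsf T}AU),\qquad U\in O(n),\quad c_1,\dots,c_{n-1}\ge0,\quad c_n\in\mathbb R.$$

*Proof.* The manifold $\mathbb P_n$ is symmetric, and these are its Busemann functions based at the identity [11]. Indeed, the displayed function is $b_v$ for $v=-U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^{\mathsf T}$, where $\lambda_i=c_i+\dots+c_n$. Apply Theorem 4.1. □

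Finally, pinched negative curvature turns the closedness condition into a condition at minimizers only. This has no analogue in $\mathbb R^n$ for $n\ge2$.

**Corollary 4.3.** *Suppose that $M$ has pinched negative curvature. Then $\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$ is closed if and only if strong duality holds for each convex $f:M\to\mathbb R$ that attains its infimum over $C$. On every admissible manifold containing a flat plane, this equivalence fails for some scalar constraint.*

*Proof.* Necessity follows from Theorem 4.1. For sufficiency, let $b_v$ be bounded below on $C$. If $v\ne0$, then $b_v$ is unbounded on every ray, so it attains its infimum over $C$ by (C2). The same is trivially true for $v=0$. Thus statement (iii) of Theorem 4.1 holds.

If $M$ contains a flat plane, take two parallel rays on distinct lines of that plane and construct $g$ as in Example 3.5. Strong duality then holds for all objectives that attain their infimum over $C$, but fails for $d(\cdot,\gamma_1)$. By Theorem 4.1 the set is not closed. □
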